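\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Eigenvalue Bounds for Crank--Nicolson All-at-Once
Systems with a Block $\alpha$-Circulant Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the $N_t$ steps of the Crank--Nicolson scheme are collected in one linear
system, a block $\alpha$-circulant preconditioner allows them to be treated in
parallel. Zhao, Li, Gu and Oosterlee showed that, for $0<\alpha<1$ and a negative
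semi-definite, diagonalizable spatial matrix of order $N_x$, at most $N_x$
eigenvalues of the preconditioned matrix differ from $1$, and that these lie in
\[
\Big\{z\in\mathbb{C}:\ \frac1{1+\alpha}\le|z|\le\frac1{1-\alpha},\ \Re(z)>0\Big\}.
\]
We prove this theorem in a few lines, without computing an inverse or
diagonalizing any matrix. The pencil that defines the eigenvalues is a multiple of
the preconditioner itself, taken at a complex value of its parameter. The theorem
therefore follows from the invertibility of the preconditioner for parameters in the
open unit disk, and this takes one inner product. The same inner product shows that,
for any negative semi-definite spatial matrix and $\alpha\sqrt{N_t}<1$, each cycle of
preconditioned GMRES($m$) multiplies the residual norm by at most
$(\alpha\sqrt{N_t})^m$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Many models of diffusion, transport and option pricing are linear evolutionary
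partial differential equations of the form
\begin{equation}\label{pde}
\partial_tu=\mathcal{L}u+f\quad\text{in }\Omega\times(0,T],\qquad u(\cdot,0)=u_0,
\end{equation}
with a spatial operator $\mathcal{L}$ and suitable boundary conditions. A
time-stepping method must finish one time level before it starts the next.
Parallel-in-time (PinT) methods, such as parareal \cite{LMT} and multigrid reduction
in time \cite{MGRIT}, are designed to avoid this; see the survey \cite{GWZ}.

In the all-at-once (AaO) approach, all time levels form a single block Toeplitz
system with matrix $\cM$. McDonald, Pestana and Wathen \cite{MPW} preconditioned it
with a block circulant matrix, which can be diagonalized in time in the spirit of
Maday and R{\o}nquist \cite{MR}. Lin and Ng \cite{LN} weighted the wrap-around blocks
by a parameter $\alpha\in(0,1)$, giving a preconditioner $\cP_\alpha$. The same
weighted coupling of the first and last time levels underlies the waveform
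relaxation method of Gander and Wu \cite{GW}. For the Crank--Nicolson (C-N) scheme,
the main result of Zhao, Li, Gu and Oosterlee \cite[Theorem~3.1]{ZLGO} is the
description of the spectrum of $\cP_\alpha^{-1}\cM$ quoted in the abstract.

We know of two kinds of proof for such results. The first computes the
preconditioned matrix. In \cite{ZLGO}, $\cM^{-1}$ is expressed through powers of the
one-step propagator, the product $\cM^{-1}\cP_\alpha$ is formed and inverted, and two
more lemmas estimate the eigenvalues of its last diagonal block. For related systems,
\cite{LN,TGPW} obtain explicit expressions from the Sherman--Morrison--Woodbury
formula.

The second kind is shorter and is the closest to ours. Wu, Zhou and Zhou
\cite[Theorem~2.1]{WZZ21} diagonalize the spatial matrix, write the error of the
stationary iteration as a family of scalar recurrences with coupled end values, and
use the fact that stable recurrences do not grow. Their theorem implies
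$|z-1|\le\alpha/(1-\alpha)$ for each eigenvalue $z$. This alone does not give the
lower bound $1/(1+\alpha)$, although an intermediate inequality in their proof does
when it is applied to an eigenvector. Eigenvalue bounds for all stable one-step
methods appear in their later article \cite{WZZ22}; see \cite[Theorem~3.8]{GWZ}. We
have not consulted the proof in \cite{WZZ22}, and our comparison is with \cite{WZZ21}.

The point of this paper is that no separate analysis of the preconditioned matrix, or
of an iteration, is needed. Since $\cP_\alpha$ is affine in $\alpha$ and $\cP_0=\cM$,
\begin{equation}\label{key}
z\cP_\alpha-\cM=(z-1)\,\cP_{\alpha z/(z-1)}\qquad(z\ne1).
\end{equation}
Any proof must establish that the preconditioner is invertible. If this is done for
all complex parameters of modulus less than $1$, which costs nothing extra, then
\eqref{key} locates the spectrum at once. For the invertibility we use the
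non-growth idea of \cite{WZZ21}, but only for the homogeneous problem and with the
classical energy estimate in place of a diagonalization. No propagator, stability
function or eigenvalue of the spatial matrix enters the proof. Changing the spectral
parameter of a pencil is a standard device, but we have not seen \eqref{key} used for
this purpose.

Section~\ref{sec2} sets up the scheme and the AaO system. The whole proof of the main
theorem consists of Lemma~\ref{step}, Lemma~\ref{inv} and the paragraph following
Theorem~\ref{main} in Section~\ref{sec3}. The rest is supplementary.
Section~\ref{sec33} applies \eqref{key} to block Toeplitz matrices whose symbol is
nonsingular in the open unit disk. Section~\ref{sec4} recovers the diagonalizability
and GMRES theorems of \cite{ZLGO}, the latter with a smaller factor and without the
assumption of normality. Section~\ref{sec5} gives examples, and Section~\ref{sec6}
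concludes.

\section{The C-N discretization and its AaO form}\label{sec2}

\subsection{The time-stepping scheme}

Let $\tau=T/N_t$, let $A\in\mathbb{R}^{N_x\times N_x}$ discretize $\mathcal{L}$, and put
\[
\tilde A=\tau A,\qquad Q_1=I_s-\tfrac12\tilde A,\qquad Q_2=I_s+\tfrac12\tilde A,
\]
where $I_s$ is the identity of order $N_x$. The C-N scheme for \eqref{pde} reads
\begin{equation}\label{cn}
Q_1\bm u^k=Q_2\bm u^{k-1}+\tau\bm f^{k-\frac12},\qquad k=1,\dots,N_t.
\end{equation}
Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

\begin{assumption}\label{ass}
$A$ is negative semi-definite: $\bm y^\top A\bm y\le0$ for all
$\bm y\in\mathbb{R}^{N_x}$. Symmetry is not required.
\end{assumption}

This is the assumption of \cite{ZLGO} with diagonalizability omitted. Splitting
$\bm w\in\mathbb{C}^{N_x}$ into real and imaginary parts shows that
$\Re(\bm w^*A\bm w)\le0$. The next lemma is the classical energy estimate for \eqref{cn}.

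\begin{lemma}\label{step}
Under Assumption~\ref{ass}, if $\bm x,\bm y\in\mathbb{C}^{N_x}$ and
$Q_1\bm y=Q_2\bm x$, then $\|\bm y\|\le\|\bm x\|$.
\end{lemma}
\begin{proof}
With $\bm w=\bm y+\bm x$ the equation says $\bm y-\bm x=\frac\tau2A\bm w$. Hence
$\|\bm y\|^2-\|\bm x\|^2=\Re\big(\bm w^*(\bm y-\bm x)\big)
=\frac\tau2\Re(\bm w^*A\bm w)\le0$.
\end{proof}

\subsection{The AaO system}

Stacking $\bm u^1,\dots,\bm u^{N_t}$ turns \eqref{cn} into $\cM\bm u=\bm b$, where
$\bm b$ contains the source terms and the initial value, and
\[
\cM=\begin{bmatrix}Q_1\\-Q_2&Q_1\\&\ddots&\ddots\\&&-Q_2&Q_1\end{bmatrix}.
\]
We write $\bm v^1,\dots,\bm v^{N_t}$ for the blocks of $\bm v\in\mathbb{C}^{N_tN_x}$,
and $\cI$ for the identity of order $N_tN_x$.

\section{The PinT preconditioner and the preconditioned spectrum}\label{sec3}

\subsection{The preconditioner with a complex parameter}

Let $\cR$ have $Q_2$ in block position $(1,N_t)$ and zeros elsewhere, and define
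\[
\cP_\beta=\cM-\beta\cR,\qquad\beta\in\mathbb{C}.
\]
For $\beta=\alpha\in(0,1)$ this is the preconditioner of \cite{ZLGO}.

\begin{lemma}\label{inv}
Under Assumption~\ref{ass}, $\cP_\beta$ is nonsingular for every complex $\beta$ with
$|\beta|<1$.
\end{lemma}
\begin{proof}
Let $\cP_\beta\bm v=\bm0$ and put $\bm v^0=\beta\bm v^{N_t}$. The block rows read
$Q_1\bm v^k=Q_2\bm v^{k-1}$ for $k=1,\dots,N_t$, so Lemma~\ref{step} gives
\[
\|\bm v^{N_t}\|\le\dots\le\|\bm v^1\|\le\|\bm v^0\|=|\beta|\,\|\bm v^{N_t}\|.
\]
As $|\beta|<1$, every term of this chain is zero.
\end{proof}

\subsection{Location of the eigenvalues}

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$ and let Assumption~\ref{ass} hold. Then $1$ is an eigenvalue of
$\cP_\alpha^{-1}\cM$ of multiplicity at least $(N_t-1)N_x$, and every eigenvalue $z$
satisfies
\begin{equation}\label{disk}
|z-1|\le\alpha|z|.
\end{equation}
In particular, the remaining $N_x$ eigenvalues lie in
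\[
\Omega_\alpha=\Big\{z\in\mathbb{C}:\ \frac1{1+\alpha}\le|z|\le\frac1{1-\alpha},\
\Re(z)>0\Big\}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{inv}, $\cP_\alpha$ is invertible. The matrix
$\cP_\alpha^{-1}\cM-\cI=\alpha\cP_\alpha^{-1}\cR$ has rank at most $N_x$, which gives
the multiplicity. If $z\ne1$ is an eigenvalue, then
\[
z\cP_\alpha-\cM=(z-1)\cM-\alpha z\cR=(z-1)\,\cP_{\alpha z/(z-1)}
\]
is singular, so $|\alpha z/(z-1)|\ge1$ by Lemma~\ref{inv}. This is \eqref{disk}, which
also holds for $z=1$. Finally, $\big||z|-1\big|\le|z-1|\le\alpha|z|$ gives both bounds
on $|z|$, and $|z-1|\le|z|$ gives $\Re(z)\ge\frac12$.
\end{proof}

\begin{remark}
Theorem~\ref{main} contains \cite[Theorem~3.1]{ZLGO}. Squaring \eqref{disk} shows that
it describes the closed disk $D_\alpha$ with diameter
$[\frac1{1+\alpha},\frac1{1-\alpha}]$, a proper subset of $\Omega_\alpha$. This disk
can also be read off from the eigenvalue formula in \cite{ZLGO}, so our contribution
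here is the proof. The rank argument for the eigenvalue $1$ goes back to \cite{MPW}.
\end{remark}

\subsection{Other block Toeplitz systems}\label{sec33}

Identity \eqref{key} does not depend on the C-N scheme. Let
$A_0,\dots,A_p\in\mathbb{C}^{N_x\times N_x}$ with $p\le N_t$. Define the
$N_t\times N_t$ matrix $Z_\beta$ by $Z_\beta\bm e_k=\bm e_{k+1}$ for $k<N_t$ and
$Z_\beta\bm e_{N_t}=\beta\bm e_1$, and put
\[
\cC_\beta=\sum_{j=0}^pZ_\beta^j\otimes A_j,\qquad F(\zeta)=\sum_{j=0}^p\zeta^jA_j.
\]
Thus $\cC_0$ is block lower triangular Toeplitz, with symbol $F$, and $\cC_\alpha$ is
its block $\alpha$-circulant preconditioner.

\begin{theorem}\label{general}
Let $\alpha\in(0,1)$, and suppose that $\det F(\zeta)\ne0$ for $|\zeta|<1$. Then
$\cC_\alpha$ is invertible, and at most $pN_x$ eigenvalues of $\cC_\alpha^{-1}\cC_0$
differ from $1$. As a set, they are the numbers $(1-\alpha\zeta^{-N_t})^{-1}$ with
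$\det F(\zeta)=0$. All eigenvalues satisfy \eqref{disk}.
\end{theorem}
\begin{proof}
The characteristic polynomial of $Z_\beta$ is $\zeta^{N_t}-\beta$. Triangularizing
$Z_\beta$ gives
\[
\det\cC_\beta=\prod_{\zeta^{N_t}=\beta}\det F(\zeta),
\]
with roots counted by multiplicity. So $\cC_\beta$ is singular exactly when
$\beta=\zeta^{N_t}$ for a zero $\zeta$ of $\det F$, and this forces $|\beta|\ge1$.

For $0\le j\le N_t$ we have $Z_\beta^j=Z_0^j+\beta(Z_0^\top)^{N_t-j}$. Hence
$\cC_\beta$ is affine in $\beta$, and only its last $p$ block columns depend on
$\beta$. The second fact gives the count. The first gives
$z\cC_\alpha-\cC_0=(z-1)\cC_{\alpha z/(z-1)}$ for $z\ne1$. Such a $z$ is therefore an
eigenvalue if and only if $\alpha z/(z-1)=\zeta^{N_t}$ for a zero $\zeta$ of $\det F$.
Taking moduli yields \eqref{disk}, and solving for $z$ yields the formula.
\end{proof}

This recovers the eigenvalue formula of \cite{ZLGO} and their Corollary~3.1, under a
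condition on the spectrum of $A$ alone.

\begin{corollary}\label{formula}
Let $\alpha\in(0,1)$, and let $A$ be a real or complex matrix whose eigenvalues have
nonpositive real parts. Then the conclusions of Theorem~\ref{main} hold, and the
eigenvalues of $\cP_\alpha^{-1}\cM$ other than $1$ are the numbers
\begin{equation}\label{eigs}
\Big[1-\alpha\Big(\frac{2+\mu}{2-\mu}\Big)^{N_t}\Big]^{-1},
\qquad\mu\in\sigma(\tilde A)\setminus\{-2\}.
\end{equation}
If $A$ is also real symmetric, all eigenvalues lie in
$[\frac1{1+\alpha},\frac1{1-\alpha}]$.
\end{corollary}
\begin{proof}
Take $F(\zeta)=Q_1-\zeta Q_2$, so that $p=1$ and $\cC_\beta=\cP_\beta$. The zeros of
$\det F$ are the numbers $(2-\mu)/(2+\mu)$ with
$\mu\in\sigma(\tilde A)\setminus\{-2\}$. They have modulus at least $1$ because
$\Re(\mu)\le0$, so Theorem~\ref{general} applies. For real $\mu$ the numbers
\eqref{eigs} are real.
\end{proof}

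\section{Convergence of preconditioned GMRES}\label{sec4}

We begin with the diagonalizability result \cite[Theorem~4.1]{ZLGO}.

\begin{theorem}
Let $\alpha\in(0,1)$. If $A$ satisfies Assumption~\ref{ass} and is diagonalizable,
then $\cP_\alpha^{-1}\cM$ is diagonalizable.
\end{theorem}
\begin{proof}
Diagonalizing $A$ and grouping the unknowns by spatial index reduces the claim to the
case of a complex scalar $\tilde A=\mu$ with $\Re(\mu)\le0$. If $\mu=-2$, then
$\cR=0$ and $\cP_\alpha^{-1}\cM=\cI$. Otherwise $\ker\cR$ provides $N_t-1$ independent
eigenvectors for the eigenvalue $1$, and Corollary~\ref{formula} provides one for a
different eigenvalue.
\end{proof}

Residual bounds for GMRES require more than eigenvalues. The first inequality below
is proved in \cite[Lemma~4.1]{ZLGO} for normal $A$. With Lemma~\ref{step}, normality is
not needed.

\begin{lemma}\label{norm}
Under Assumption~\ref{ass}, $\|\cM^{-1}\cR\|\le\sqrt{N_t}$ and
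$\|\cR\cM^{-1}\|\le\sqrt{N_t}$.
\end{lemma}
\begin{proof}
The matrix $\cM=\cP_0$ is invertible by Lemma~\ref{inv}. Let $\cM\bm w=\cR\bm v$ and
put $\bm w^0=\bm v^{N_t}$. Then $Q_1\bm w^k=Q_2\bm w^{k-1}$ for $k=1,\dots,N_t$, so
$\|\bm w^k\|\le\|\bm v^{N_t}\|$ by Lemma~\ref{step}. Summing the squares gives
$\|\bm w\|^2\le N_t\|\bm v\|^2$.

Reversing the order of the time levels turns $\cM^\top$ and $\cR^\top$ into the
matrices $\cM$ and $\cR$ built from $A^\top$. Since $A^\top$ also satisfies
Assumption~\ref{ass}, the first bound applies to
$(\cR\cM^{-1})^\top=(\cM^\top)^{-1}\cR^\top$.
\end{proof}

Let $\bm r_m^{(k)}$ be the residual after $k$ cycles of GMRES($m$), and $\bm r_0$ the
initial one. These are preconditioned residuals for left preconditioning and true
residuals for right preconditioning. We use the standard comparison of GMRES with a
damped Richardson iteration.

\begin{theorem}\label{gmres}
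Let Assumption~\ref{ass} hold, and let $\theta=\alpha\sqrt{N_t}\in(0,1)$. Then
GMRES($m$) for $\cM\bm u=\bm b$, preconditioned by $\cP_\alpha$ on the left or on the
right, satisfies in exact arithmetic
\[
\|\bm r_m^{(k)}\|\le\theta^{km}\,\|\bm r_0\|.
\]
\end{theorem}
\begin{proof}
Let $\cG$ be $\cP_\alpha^{-1}\cM$ or $\cM\cP_\alpha^{-1}$. Then $\cI-\cG^{-1}$ is
$\alpha\cM^{-1}\cR$ or $\alpha\cR\cM^{-1}$, and has norm at most $\theta$ by
Lemma~\ref{norm}. Thus $\|\bm v-\cG\bm v\|\le\theta\|\cG\bm v\|$ for all $\bm v$.
Expanding the squares on both sides verifies the identity in
\[
\|\bm v-(1-\theta^2)\cG\bm v\|^2
=\theta^2\|\bm v\|^2+(1-\theta^2)\big(\|\bm v-\cG\bm v\|^2-\theta^2\|\cG\bm v\|^2\big)
\le\theta^2\|\bm v\|^2.
\]
A cycle that starts from the residual $\bm r$ minimizes $\|q(\cG)\bm r\|$ over all
polynomials $q$ of degree at most $m$ with $q(0)=1$ \cite{Saad}. The choice
$q(t)=(1-(1-\theta^2)t)^m$ bounds the minimum by $\theta^m\|\bm r\|$.
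\end{proof}

\begin{remark}
For normal $A$, left preconditioning, $0<\delta<\frac12$ and
$\alpha<\delta/\sqrt{N_t}$, \cite[Theorem~4.2]{ZLGO} gives the factor
$2\sqrt{\delta(1-\delta)}$ per iteration. Theorem~\ref{gmres} implies this, since then
$\theta<\delta<2\sqrt{\delta(1-\delta)}$. The scaling
$\alpha=\mathcal{O}(\sqrt\tau)$ already occurs in \cite{LN}. Lin, Li and Hon \cite{LLH}
use the affine dependence on $\alpha$ to derive GMRES bounds for general block lower
triangular Toeplitz systems and small $\alpha$, including non-Hermitian blocks.
\end{remark}

\section{Examples}\label{sec5}

We report no computations; numerical experiments can be found in \cite{ZLGO}. The
following examples can be checked by hand.

\subsection{Damped rotations}

Let $N_t\ge2$ and $\tilde A=\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$
with $a\le0$ and $b\in\mathbb{R}$. This matrix satisfies Assumption~\ref{ass} and has
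the eigenvalue $\mu=a+\mathrm{i}b$. As $a$ and $b$ vary, $(2+\mu)/(2-\mu)$ covers the
closed unit disk except for $-1$, so its $N_t$-th power covers the whole closed disk.
By \eqref{eigs}, every point of $D_\alpha$ is an eigenvalue for some $a$ and $b$. Thus
\eqref{disk} cannot be improved, and neither modulus bound in $\Omega_\alpha$ can be
made strict.

\subsection{Upwind transport}

Let $A=h^{-1}(S-I_s)$, where $h>0$ and $S$ is the lower shift matrix of order
$N_x\ge2$. This matrix is neither normal nor diagonalizable. It satisfies
Assumption~\ref{ass} because $\|S\|=1$, so Theorems~\ref{main} and~\ref{gmres} apply
for every $h$.

\subsection{Linear multistep methods}

A $p$-step method with $p\le N_t$ leads to blocks $A_j=a_jI_s-b_j\tilde A$. Suppose
that, for each $\mu\in\sigma(\tilde A)$, we have $a_0\ne b_0\mu$ and all roots of
$\sum_j(a_j-b_j\mu)s^{p-j}$ satisfy $|s|\le1$. Then $\det F$ has no zero in the open
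unit disk, and Theorem~\ref{general} gives $|z-1|\le\alpha|z|\le\alpha/(1-\alpha)$ for
every eigenvalue $z$. This agrees with the asymptotic rate $\alpha/(1-\alpha)$ observed
numerically for the stationary iteration in \cite[Section~3]{WZZ21}, where a norm bound
$c\alpha/(1-c\alpha)$ with a method-dependent constant $c\ge1$ is proved.

\section{Concluding remarks}\label{sec6}

For a negative semi-definite spatial matrix, the spectral theorem of \cite{ZLGO}
reduces to the fact that a homogeneous C-N trajectory with
$\bm v^0=\beta\bm v^{N_t}$ and $|\beta|<1$ must vanish. The reduction uses only that
the preconditioner is affine in its parameter. Our GMRES bound, like the one in
\cite{ZLGO}, requires $\alpha$ to decrease like $\sqrt\tau$. The argument does not cover
the averaged preconditioner used there for time-dependent coefficients, because that
matrix does not reduce to $\cM$ at $\alpha=0$.

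\begin{thebibliography}{99}

\bibitem{LMT} J.-L. Lions, Y. Maday, G. Turinici, R\'esolution d'EDP par un sch\'ema en
temps ``parar\'eel'', C. R. Acad. Sci. Paris 332 (2001) 661--668.

\bibitem{MGRIT} R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan,
J. B. Schroder, Parallel time integration with multigrid, SIAM J. Sci. Comput. 36
(2014) C635--C661.

\bibitem{GWZ} M. J. Gander, S.-L. Wu, T. Zhou, Time parallelization for hyperbolic and
parabolic problems, arXiv:2503.13526 (2025).

\bibitem{MPW} E. McDonald, J. Pestana, A. Wathen, Preconditioning and iterative
solution of all-at-once systems for evolutionary partial differential equations,
SIAM J. Sci. Comput. 40 (2018) A1012--A1033.

\bibitem{MR} Y. Maday, E. M. R{\o}nquist, Parallelization in time through
tensor-product space--time solvers, C. R. Math. 346 (2008) 113--118.

\bibitem{LN} X.-L. Lin, M. Ng, An all-at-once preconditioner for evolutionary partial
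differential equations, SIAM J. Sci. Comput. 43 (2021) A2766--A2784.

\bibitem{GW} M. J. Gander, S.-L. Wu, Convergence analysis of a periodic-like waveform
relaxation method for initial-value problems via the diagonalization technique,
Numer. Math. 143 (2019) 489--527.

\bibitem{ZLGO} Y.-L. Zhao, Y. Li, X.-M. Gu, C. W. Oosterlee, A generalized block
circulant preconditioner for Crank--Nicolson all-at-once systems with applications to
option pricing PDEs, arXiv:2401.16113.

\bibitem{TGPW} J. M. Tabeart, S. G\"urol, J. W. Pearson, A. T. Weaver, Block
$\alpha$-circulant preconditioners for all-at-once diffusion-based covariance
operators, arXiv:2506.03947 (2025).

\bibitem{WZZ21} S.-L. Wu, T. Zhou, Z. Zhou, Stability implies robust convergence of a
class of preconditioned parallel-in-time iterative algorithms, arXiv:2102.04646 (2021).

\bibitem{WZZ22} S.-L. Wu, T. Zhou, Z. Zhou, A uniform spectral analysis for a
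preconditioned all-at-once system from first-order and second-order evolutionary
problems, SIAM J. Matrix Anal. Appl. 43 (2022) 1331--1353.

\bibitem{Saad} Y. Saad, Iterative Methods for Sparse Linear Systems, 2nd ed., SIAM,
Philadelphia, 2003.

\bibitem{LLH} X.-L. Lin, C. Li, S. Y. Hon, On the GMRES convergence theory of block
$\alpha$-circulant preconditioners for ParaDiag solvers with applications to
evolutionary PDEs, arXiv:2612.23872 (2026).

\end{thebibliography}
\end{document}
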